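# THE KNOTS OF MINIMIZERS OF $L^1$-$TV^k$ REGULARIZATION FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizers of $\int|u-u^\delta|+\alpha|D^ku|$ on an interval. Pöschl and Scherzer described them in terms of the contact of a dual variable with the $\alpha$-tube. We determine how this contact takes place for small $\alpha$ and piecewise polynomial data of degree less than $k$. Suppose that a derivative of the data of order $0,\dots,k-2$ jumps at a breakpoint. For $k\ge4$ every minimizer differs from the data almost everywhere on both adjacent pieces. On such a piece $I$ it has $K_k^{1/k}|I|/(\pi\alpha^{1/k})$ knots, up to an error of at most $2k+1$, where $K_k$ is the Favard constant. For $k=3$ this holds on at least one of the two pieces and can fail on the other. For $k\le2$ no piece contains more than two knots.

*Key words and phrases.* Fenchel duality, higher order total variation, $L^1$ fit, Euler spline, Budan–Fourier theorem.

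## 1. Introduction

The subject of this paper is the structure of the minimizers of

$$\mathcal F(u):=\int_\Omega|u-u^\delta|+\alpha\,|D^ku|(\Omega),\qquad \Omega=(-1,1),\quad k=1,2,\dots,\quad\alpha>0,$$

for data $u^\delta\in L^1(\Omega)$. Building on the work of Y. Meyer [Mey01], Pöschl & Scherzer [PoeSch06, Theorem 5.1] associated with a minimizer $u$ a dual function $\rho$ with $|\rho|\le\alpha$. For the $L^1$ and the $L^2$ fit they showed that

1. $u$ is a polynomial of degree less than $k$ on intervals where $|\rho|<\alpha$, and
2. $u=u^\delta$ on intervals where $|\rho|=\alpha$,

together with sign conditions at the junctions. Their theorem takes the contact set $\{|\rho|=\alpha\}$ as given. It does not say how many knots $u$ has, where they lie, or whether $u$ agrees with the data anywhere.

For low orders these questions have been answered by explicit constructions. See Chan & Esedoglu [ChaEse05] and Lussardi, Morandotti & Stra [LusMorStr26] for $k=1$, [PoeSch06] for $k=1,2$, and [BreKunVal13, PoeSch15] for second order total generalized variation. In the explicit solutions for a step, the data are changed only near the jumps once $\alpha$ is small. For general $k$, representer theorems [UnsFagWar17] bound the number of knots by the number of measurements, which gives no information here.

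We answer these questions for the $L^1$ fit near singularities of piecewise polynomial data, and find that the behavior at low orders does not persist. For instance, let $k\ge4$ and let $u^\delta$ be any nonconstant step function with finitely many jumps. Then, for small $\alpha$, every minimizer differs from $u^\delta$ almost everywhere in $\Omega$ and has

$$\frac2\pi\Big(\frac{K_k}{\alpha}\Big)^{1/k}+O(1)$$

knots. The leading term is also an upper bound for the number of sign changes of $D^ku$ for arbitrary data. Thus a single jump already produces the largest possible oscillation, up to a bounded number of sign changes. The $L^2$ fit is not treated.

The closest earlier work concerns Kolmogorov's inequality [Kol39], which is the dual problem for one pure singularity on the real line. The associated optimal differentiation formulas have finitely many nodes for $k\le3$ and infinitely many for $k\ge4$; see Domar [Dom68], Arestov [Are69], Schoenberg [Sch73] and de Boor & Schoenberg [BooSch76]. Pinkus [Pin78] studied the pointwise problem on an interval, without boundary conditions, by means of perfect splines.

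What is new here is that for $k\ge4$ the oscillation persists along the whole piece, for every minimizer, regardless of the boundary and of the data away from the singularity. This cannot be read off from the problem on the line. Indeed, for $k=3$ the formula on the line is finite, and yet the oscillation occupies a whole piece. Our main tool is a count of sign changes in the spirit of [BooSch76], closed up cyclically as in Mallet-Paret & Smith [MalSmi90].

Section 2 recalls the optimality conditions and Kolmogorov's theorem. In Section 3 we count knots and sign changes, and in Section 4 we treat the limit problem on the line. The characterization of minimizers is proved in Section 5, and Section 6 contains examples. Appendix A provides an energy estimate.

**Prerequisites for this paper:** $BV^k$ is the space of integrable functions whose $k$-th derivative is a finite measure. The *knots* of $u\in BV^k$ are the points of $\operatorname{supp}D^ku$. A *piece* is an open interval $I\subseteq\Omega$ on which $u^\delta$ is a polynomial of degree less than $k$.

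Suppose that $u^\delta$ belongs to $BV^k$ on $(\xi-a,\xi)$ and on $(\xi,\xi+a)$ for some $a>0$, and let $c_l$ be the jump of its $l$-th derivative at $\xi\in\Omega$. We call $\xi$ *singular* if $c_l\ne0$ for some $l\le k-2$. The least such $l$ is denoted by $j$, and $\kappa:=k-1-j\ge1$. We write $\delta_0$ for the Dirac measure and put $\varepsilon:=\alpha^{1/k}$.

## 2. Fenchel Duality and the Euler Spline

Minimizers of $\mathcal F$ exist by the direct method, but need not be unique. We call $\rho\in W^{k,\infty}(\mathbb R)$ *admissible* if it vanishes outside $\Omega$ and satisfies $|\rho|\le\alpha$ and $|\rho^{(k)}|\le1$. The following form of the duality in [PoeSch06] is standard. Our $\rho$ has the opposite sign to theirs.

**Theorem 2.1.** *A function $u\in BV^k(\Omega)$ minimizes $\mathcal F$ if and only if there is an admissible $\rho$ with*

$$(-1)^k\rho^{(k)}(u^\delta-u)=|u^\delta-u|\ \text{ a.e.},\qquad \rho\,D^ku=\alpha|D^ku|.\tag{2.1}$$

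*In this case (2.1) also holds for every admissible $\tilde\rho$ with $\int u^\delta\tilde\rho^{(k)}=\int u^\delta\rho^{(k)}$.*

*Proof.* For admissible $\rho$ and $\varphi=(-1)^k\rho^{(k)}$, integration by parts gives

$$\mathcal F(u)-\int u^\delta\varphi=\int\big(|u^\delta-u|-\varphi(u^\delta-u)\big)+\int\big(\alpha\,d|D^ku|-\rho\,dD^ku\big).$$

Both integrals on the right are nonnegative. This proves sufficiency and the last assertion.

Conversely, let $u$ be a minimizer. The sum rule for subdifferentials [EkeTem76] provides $\varphi$ with $|\varphi|\le1$ and $\varphi(u^\delta-u)=|u^\delta-u|$, such that $\int\varphi g\le\alpha|D^kg|(\Omega)$ for all $g\in BV^k(\Omega)$, with equality for $g=u$. Put

$$\rho(x):=\frac1{(k-1)!}\int_\Omega\varphi(y)(y-x)_+^{k-1}\,dy.$$

Testing with polynomials and truncated powers shows that $\rho$ is admissible. The equality for $g=u$ is the second relation in (2.1). $\square$

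Let

$$\mathcal K:=\{w\in W^{k,\infty}(\mathbb R):|w|\le1,\ |w^{(k)}|\le1\},$$

$$K_k:=\frac4\pi\sum_{i\ge0}\frac{(-1)^{i(k+1)}}{(2i+1)^{k+1}},\qquad h:=\pi K_k^{-1/k}.$$

The *Euler spline* $E\in\mathcal K$ is the even function with $E(0)=1$ and $E(x+h)=-E(x)$ for which $E^{(k)}$ is the sign of the $k$-th derivative of $\cos(\pi x/h)$. For each $i\le k$, the function $E^{(i)}$ has the sign of the $i$-th derivative of this cosine. For $i<k$, the maximum $M_i$ of $|E^{(i)}|$ is attained exactly on $h\mathbb Z$ if $i$ is even, and exactly on $h/2+h\mathbb Z$ if $i$ is odd.

**Theorem 2.2** (Kolmogorov [Kol39]). *Let $w\in\mathcal K$. Then $|w^{(i)}|\le M_i$ for $i<k$. If $k\ge2$ and $w(x)=E(y)$, then $|w'(x)|\le|E'(y)|$.*

Consequently $\mathcal K$ is compact in $C^{k-1}_{loc}(\mathbb R)$. Moreover, for every $k\ge1$,

$$w\in\mathcal K,\quad w(x)=1,\quad w(x')=-1\qquad\Longrightarrow\qquad|x-x'|\ge h.\tag{2.2}$$

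**Definition 2.3.** Let $J$ be an open interval, $r\in\mathcal K$ and $v\in L^1_{loc}(J)$. We call $(r,v)$ an *extremal pair with source $\nu$* on $J$ if $\mu:=\nu-D^kv$ is a Radon measure on $J$ and

$$(-1)^kr^{(k)}v=|v|\ \text{ a.e.},\qquad r\mu=|\mu|.$$

The pair is *homogeneous* if $\nu=0$. The points of $\operatorname{supp}\mu$ are its *knots*, and the points where $|r|=1$ are its *contact points*.

Every knot is a contact point. For $k\ge2$ the derivative $r'$ vanishes at contact points.

**Remark 2.4.** If $u$ and $\rho$ satisfy (2.1), then for any $\xi$ and $j$ the functions

$$r(x)=\alpha^{-1}\rho(\xi+\varepsilon x),\qquad v(x)=\varepsilon^{-j}(u^\delta-u)(\xi+\varepsilon x)\tag{2.3}$$

form an extremal pair. Its source is the $k$-th derivative of $\varepsilon^{-j}u^\delta(\xi+\varepsilon\,\cdot)$, and its knots are the rescaled knots of $u$. The pair is homogeneous on every rescaled piece. By (2.2), for arbitrary data the measure $D^ku$ changes sign at most $2/(h\varepsilon)$ times.

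## 3. Knots and Sign Changes

**Lemma 3.1.** *A homogeneous extremal pair has at most $2k(k+1)$ knots in any open interval of length at most $h$.*

*Proof.* By (2.2), $r$ omits one of the values $\pm1$ on such an interval, say $-1$. Then $\mu\ge0$, so $v^{(k-1)}$ is monotone. Remove at most two points to split the interval into at most three open intervals, on which $v^{(k-1)}$ is positive, zero and negative, respectively. The middle one contains no knot.

On each of the other two, $v$ has at most $k-1$ zeros. They cut it into at most $k$ intervals on which $r^{(k)}$ is a nonzero constant. On each of these $r-1$ has at most $k$ zeros. The total is at most $2+2(k-1+k^2)$. $\square$

Thus, on a bounded interval, the function $v$ of a homogeneous pair is a spline of degree at most $k-1$ with finitely many simple knots. We call the open intervals between the knots and endpoints *gaps*. Either $v\ne0$ almost everywhere, or $v$ vanishes on a gap.

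**Lemma 3.2.** *Let $k\ge2$, and let $(r,v)$ be a homogeneous extremal pair on a bounded interval $J$ with $v\ne0$ a.e. Then the number $N$ of knots in $J$ satisfies*

$$|J|/h-2k-1\le N\le|J|/h+k.$$

*At most $k-1$ pairs of consecutive knots carry masses of equal sign.*

*Proof.* Let $Z$ be the number of sign changes of $v$, which is also that of $r^{(k)}$. Let $A$ be the number of sign changes in the sequence of masses of $\mu$. A primitive has at most one sign change more than its derivative, so $Z\le A+k$. Hence $Z\le N+k-1$, and this bound is also true for $N=0$.

Choose $c>1$ and $1<c'<c^k$, and put $g(x)=c'E(x/c)-r(x)$. This function alternates in sign at the points of $ch\mathbb Z$, so it has at least $|J|/(ch)-2$ sign changes in $J$. Since $|r^{(k)}|=1$ a.e. in $J$, the derivative $g^{(k)}$ has the sign of $-r^{(k)}$. Letting $c\to1$ gives $Z\ge|J|/h-2-k$, and the lower bound follows.

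Now let $N\ge1$. The function $r'$ vanishes at the $N$ knots, and also inside each of the $N-1-A$ gaps between knots of equal sign. It is not constant on any subinterval of $J$. Therefore $r''$ has at least $2N-2-A$ sign changes, and $Z\ge2N-A-k$. Together with $Z\le A+k$ this gives $N\le A+k$. Finally, $A\le|J|/h$ by (2.2). $\square$

For a real vector $y$, let $S(y)$ be the number of its sign changes after the zeros have been deleted. The function $S$ is lower semicontinuous. Given a homogeneous pair $(r,v)$ and $w\in\mathcal K$, we put $d=r-w$ and

$$y^w=(y_0,\dots,y_{2k-1}):=\big(d,d',\dots,d^{(k-1)},\ (-1)^kv,\dots,(-1)^kv^{(k-1)}\big).$$

At knots and at the left endpoint of the interval we take limits from the right.

**Lemma 3.3.** *Let $k\ge2$, and let $(r,v)$ be a homogeneous extremal pair on $(x_0,x_1)$ with $v\ne0$ a.e. Let $w\in\beta\mathcal K$ with $0<\beta<1$. If $S(y^w(x_0))\le k+1$, then $S(y^w(x))\le k+1$ for all $x\in(x_0,x_1)$.*

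*Proof.* On a gap we have $\operatorname{sgn}y_i'=\operatorname{sgn}y_{i+1}$ a.e. for $i<2k-1$. For $i=k-1$ this holds because $r^{(k)}=\operatorname{sgn}y_k$ and $|w^{(k)}|<1$. Delete the derivatives of $v$ which vanish identically on the gap. The last remaining entry is a nonzero constant, so by downward induction every entry has finitely many zeros.

If $y_i(x)=0$, then immediately to the right of $x$ the function $y_i$ has the sign of the next nonzero entry of $y^w(x)$. Hence $S(y^w(x+t))=S(y^w(x))$ for small $t>0$. By lower semicontinuity, $S(y^w(x-t))\ge S(y^w(x))$. So $S(y^w)$ does not increase along a gap.

At a knot $x$ only $y_{2k-1}$ jumps, and it jumps by $(-1)^{k+1}\mu(\{x\})$. Since $|w|<1=|r(x)|$, the number $d(x)$ is nonzero and has the sign of $\mu(\{x\})$. Append $(-1)^{k+1}d(x)$ to the vector $y^w(x-)$. The extended vector has at most $k+2$ sign changes, and their number has the parity of $k+1$. It therefore has at most $k+1$. The jump adds to the penultimate entry a positive multiple of the last one, which creates no sign change. $\square$

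## 4. The Limit Problem on the Real Line

An extremal pair on $\mathbb R$ is called *integrable* if $v\in L^1(\mathbb R)$ and $\mu$ is finite.

**Lemma 4.1.** *Let $\xi$ be singular. Consider a sequence $\alpha\to0$ and pairs $(r_\alpha,v_\alpha)$ obtained from minimizers by (2.3). A subsequence converges to an integrable extremal pair $(r,v)$ on $\mathbb R$ with source $c_j\delta_0^{(\kappa)}$. Here $r_\alpha\to r$ in $C^{k-1}_{loc}(\mathbb R)$, and $v_\alpha\to v$ in $C^{k-2}([0,n])$ and in $C^{k-2}([-n,0])$ for every $n$.*

*Proof.* On $(-a/\varepsilon,a/\varepsilon)$ the source is

$$\nu_\alpha=\sum_{l=j}^{k-2}c_l\varepsilon^{l-j}\delta_0^{(k-1-l)}+m_\alpha,$$

where $m_\alpha$ is a measure of total variation $O(\varepsilon^\kappa)$. Since $\mathcal F(u)\le\mathcal F(0)$, we have $\|v_\alpha\|_{L^1}\le\varepsilon^{-1-j}\|u^\delta\|_{L^1}$. Lemma A.1, with $m$ of order $1/\varepsilon$, gives

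$$\limsup_{\alpha\to0}\Big(\int_{-n}^n|v_\alpha|+|\mu_\alpha|([-n,n])\Big)\le C$$

with $C$ independent of $n$. Hence the functions $v_\alpha-\sum_{l=j}^{k-2}c_l\varepsilon^{l-j}x_+^l/l!$ are bounded in $BV^k(-n,n)$, and so precompact in $C^{k-2}([-n,n])$.

We extract a subsequence with the stated convergence along which also $r_\alpha^{(k)}$ and, locally, $\mu_\alpha$ converge weakly\*. The relation $(-1)^kr^{(k)}v=|v|$ passes to the limit. Lower semicontinuity of the total variation gives $|\mu|\le r\mu$, and equality follows from $|r|\le1$. $\square$

The next theorem is in essence contained in [Dom68, BooSch76]. We include a proof of the form that we need.

**Theorem 4.2.** *Let $k\ge4$, $0\le j\le k-2$, $\kappa=k-1-j$ and $c\ne0$. Let $(r,v)$ be an integrable extremal pair on $\mathbb R$ with source $c\,\delta_0^{(\kappa)}$. Then*

(a) *$r$ is a translate of $E$, and $r^{(i)}(0)=0$ if $i<k$ and $i+\kappa$ is odd;*

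(b) *$v^{(j)}(0+)=c/2$, and $v^{(l)}(0+)=0$ if $l\le k-2$, $l\ne j$ and $l\equiv j\pmod2$;*

(c) *$v\ne0$ almost everywhere.*

*Proof.* Let $w\in\mathcal K$. Test the equation $D^kv+\mu=c\,\delta_0^{(\kappa)}$ with cut-offs of $w$ and use integrability. This gives

$$(-1)^\kappa c\,w^{(\kappa)}(0)=\int(-1)^kw^{(k)}v+\int w\,d\mu\le\|v\|_{L^1}+|\mu|(\mathbb R).\tag{4.1}$$

Equality holds exactly when $(w,v)$ is an extremal pair. In particular it holds for $w=r$.

By Theorem 2.2 the left side is also maximized by a translate $\tilde E$ of $E$, and $\tilde E(-x)=(-1)^\kappa\tilde E(x)$. So $(\tilde E,v)$ is an extremal pair. Let $X$ be the set of extrema of $\tilde E$, and let $Y$ be the set of sign changes of $\tilde E^{(k)}$. Both sets are symmetric about $0$. We have $Y=X$ for odd $k$ and $Y=X+h/2$ for even $k$. The measure $\mu$ is supported in $X$, and $v$ vanishes on $Y\setminus\{0\}$.

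*Symmetry.* Put $g(x)=v(x)-(-1)^{j+1}v(-x)$. The sources cancel, so $g\in C^{k-2}(\mathbb R)$ is an integrable spline with knots in $X$. By equivalence of norms on polynomials, its derivatives up to order $k-1$ are integrable and tend to zero at infinity. It vanishes on $Y\setminus\{0\}$. Since $\tilde E'=0$ on $X$,

$$0=\int\tilde E'\,dD^kg=(-1)^{k-1}\int\tilde E^{(k)}g'=2\sum_{z\in Y}\pm g(z).$$

So $g$ vanishes on all of $Y$.

Translate the polynomial pieces of $g$ to $[0,h]$ and call them $P_i$, $i\in\mathbb Z$. They lie in the space $\mathcal P$ of polynomials of degree less than $k$ which vanish at $0$ and $h$ (for odd $k$) or at $h/2$ (for even $k$). Define a linear map $T:\mathcal P\to\mathcal P$ by $TP=P(\cdot+h)+bx^{k-1}$, where $b$ is determined by the condition $TP\in\mathcal P$. Then $P_{i+1}=TP_i$.

The map $T$ is injective, because $(x-h)^{k-1}\notin\mathcal P$. We have $T^iP_0\to0$ both as $i\to+\infty$ and as $i\to-\infty$, so the spectral decomposition of $T$ forces $P_0=0$. Thus $g=0$, and $v^{(l)}$ is odd for $l\equiv j\pmod2$. Among the derivatives of $v$ of order at most $k-2$, only $v^{(j)}$ jumps at $0$, and its jump is $c$. This proves (b).

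*Nonvanishing.* Let $x_1\le h$ be the least positive point of $X$, and suppose that $v$ vanishes on an interval in $(0,\infty)$. Next to a polynomial piece equal to zero, $v$ has the form $b(x-z)^{k-1}$ with $z\in X$. Any further zero at a point of $Y\setminus\{0\}$ forces $b=0$. Propagating in both directions, we find that $v=0$ on $(x_1,\infty)$ and $v=b(x-x_1)^{k-1}$ on $(0,x_1)$.

By (b) we have $b\ne0$, so none of $v,\dots,v^{(k-1)}$ vanishes at $0+$. This contradicts (b) unless $k=4$ and $j=1$. In that case $\kappa=2$ and $x_1=h$, and $v$ must vanish at $h/2\in Y$, which is again a contradiction. By symmetry, (c) follows.

Finally, (c) implies $r^{(k)}=\tilde E^{(k)}$ a.e. The bounded polynomial $r-\tilde E$ is constant, and it is zero because $|r|\le1$. This proves (a). $\square$

**Corollary 4.3.** *If $k\ge4$, $w\in\mathcal K$ and $w''(0)=-M_2$, then $w=E$.*

*Proof.* Lemma 4.1, applied to the data $-x_+^{k-3}/(k-3)!$, provides an integrable extremal pair $(r,v)$ with source $-\delta_0''$. The function $w$ maximizes the left side of (4.1), so $(w,v)$ is such a pair too. By Theorem 4.2, $w$ is a translate of $E$, and the condition $w''(0)=-M_2$ identifies it. $\square$

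The following lemma is the key step. It shows that the oscillation of $v$ can stop only at the price of more sign changes than Lemma 3.3 allows.

**Lemma 4.4.** *For each $k\ge4$ there is $\beta\in(0,1)$ with the following property. Let $(r,v)$ be a homogeneous extremal pair on $(z-h,z')$, where $z'>z$. Suppose that $v\ne0$ a.e. on $(z-h,z)$ and $v=0$ on $(z,z')$. Then there is $w\in\beta\mathcal K$ such that $S(y^w(x))\ge k+2$ for all $x<z$ close to $z$.*

*Proof.* The point $z$ is a knot. After changing all signs if necessary, $r(z)=1$ and $\mu(\{z\})>0$. On the gap ending at $z$,

$$v(x)=\mu(\{z\})\frac{(x-z)^{k-1}}{(k-1)!}.$$

There $y_k<0$, and the entries $y_k,\dots,y_{2k-1}$ have $k-1$ sign changes. Also $d(z)>0$ for every $w\in\beta\mathcal K$. It therefore suffices to find $w$ and indices $1\le i<i'\le k-1$ with

$$d^{(i)}(z)<0<d^{(i')}(z),$$

since this yields three further sign changes.

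Suppose first that $r''(z)>-\beta M_2$. Take $w=\beta E(\cdot-z-t)$ with small $t>0$. Then $w'(z)>0=r'(z)$ and $w''(z)<r''(z)$. So $i=1$ and $i'=2$ will do.

Now suppose that $r''(z)\le-\beta M_2$. By Corollary 4.3 and the compactness of $\mathcal K$, the function $r(z+\cdot)$ is as close to $E$ in $C^{k-1}([-h,0])$ as we wish, provided that $\beta$ is close enough to $1$. The required closeness depends only on $k$.

If $k\ge5$, we obtain $r''(z)<0<r^{(4)}(z)$ and take $w=0$.

If $k=4$, we obtain $r''<0$ on $[z-h/4,z]$. Then $r'>0$ on $[z-h/4,z)$, so this interval contains no knot, and $r^{(4)}=\operatorname{sgn}y_k=-1$ on it. But $E^{(4)}=1$ on $(-h/4,0)$. This is incompatible with closeness in $C^3$, so the second case does not occur for $k=4$. $\square$

## 5. Characterization of Minimizers

By Lemma 3.1, a minimizer $u$ is a spline with finitely many simple knots on every piece $I$. We say that $u$ *fills* $I$ if $u\ne u^\delta$ almost everywhere in $I$.

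**Theorem 5.1.** *Let $u^\delta\in L^1(\Omega)$.*

(a) *Let $k\ge4$, and let $I$ be a piece with a singular endpoint. There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every minimizer of $\mathcal F$ fills $I$.*

(b) *Let $k=3$, and let $I_-$ and $I_+$ be the pieces to the left and right of a common singular endpoint. There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every minimizer fills at least one of them.*

(c) *Let $k\ge2$, and suppose that a minimizer $u$ fills a piece $I$. Then $\rho$ touches the $\alpha$-tube at only finitely many points of $I$. The number $N(J)$ of knots of $u$ in any open interval $J\subseteq I$ satisfies*

$$-2k-1\le N(J)-\frac{|J|}{\pi}\Big(\frac{K_k}{\alpha}\Big)^{1/k}\le k.$$

*The masses of $D^ku$ at consecutive knots in $I$ have opposite signs, with at most $k-1$ exceptions.*

(d) *Let $k\le2$. For every $\alpha>0$, every minimizer has at most two knots in any piece $I$, and $|\{x\in I:u\ne u^\delta\}|\le24\,\alpha^{1/k}$.*

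*Proof.* (a) By reflection we may assume that the singular point $\xi$ is the left endpoint of $I$. Suppose that there are minimizers which do not fill $I$, for a sequence $\alpha\to0$. By Lemma 4.1, the pairs (2.3) converge along a subsequence to a pair $(r,v)$ as in Theorem 4.2. Let $X$ be the set of extrema of $r$, and take $\beta$ from Lemma 4.4.

*Step 1: the count for the limit.* Consider $y^0(0+)$ for the pair $(r,v)$, that is, with $w=0$. By Theorem 4.2 (a) and (b), the entry $y_i$ vanishes whenever $i\le2k-2$, $i+\kappa$ is odd and $i\ne k+j$. These are at least $k-2$ of the $2k$ entries. Hence $S(y^0(0+))\le k+1$. By Lemma 3.3, $S(y^0(x))\le k+1$ for all $x>0$.

*Step 2: a count which is uniform in $w$.* Since $v$ is integrable and nonzero a.e., it has a knot in $(2h,\infty)$. This knot belongs to $X$, and on one side of it $v$ has exact degree $k-1$. On that side, and close to the knot, choose $x_0>h$ with $x_0\notin X$ such that

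- $v^{(l)}(x_0)\ne0$ for $0\le l\le k-1$, and
- $|r^{(i)}(x_0)|>\beta M_i$ for all even $i\le k-1$.

Since $|r(x_0)|<1$, the functions $v_\alpha$ are polynomials on a fixed neighborhood of $x_0$ for small $\alpha$. They converge there with all derivatives.

Let $w\in\beta\mathcal K$ be arbitrary, and form $y^w_\alpha$ from $(r_\alpha,v_\alpha)$. By Theorem 2.2, $|w^{(i)}|\le\beta M_i$. So, for $\alpha$ below a threshold independent of $w$, the entries of $y_\alpha^w(x_0)$ of even index $i\le k-1$ and those of index $i\ge k$ have the same signs as in $y^0(x_0)$.

Each remaining entry has an odd index $i\le k-1$. Its two neighbors have the signs of $r^{(i-1)}(x_0)$ and $r^{(i+1)}(x_0)$, and these are opposite near an extremum of the Euler spline. Such an entry does not affect $S$. Thus

$$S(y^w_\alpha(x_0))\le k+1\qquad\text{for all }w\in\beta\mathcal K.\tag{5.1}$$

*Step 3: $v_\alpha$ does not vanish on a gap meeting $(0,x_0]$.* On the first gap this follows from $v_\alpha^{(j)}(0+)\to c_j/2$. Next, $r_\alpha\to r$ in $C^2_{loc}$ and $r''\ne0$ on $X$. Hence the contact points of $r_\alpha$ in $[0,x_0+h]$ lie close to $X$, with at most one close to each point of $X$. All other gaps in question therefore have length at least $h/2$. If $v_\alpha$ vanished on such a gap along a subsequence, then $v$ would vanish on an interval, contrary to Theorem 4.2 (c).

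*Step 4: conclusion.* Fix a small $\alpha$ in the sequence. Let $z$ be the left endpoint of the first gap in the rescaled piece on which $v_\alpha=0$. Then $z>x_0>h$ by Step 3. By (5.1) and Lemma 3.3, $S(y_\alpha^w)\le k+1$ on $(x_0,z)$ for every $w\in\beta\mathcal K$. This contradicts Lemma 4.4.

(b) We use the pair (2.3), in which $r$ has compact support. Put $a_*=3^{1/3}$. We first claim that

$$r(z)=1\quad\Longrightarrow\quad a:=-r''(z)<a_*.\tag{5.2}$$

Indeed, $a\ge0$, and $r'''\le1$ gives $r(z+2a)\le1-\frac23a^3$. So $a\le a_*$. If equality holds, then $r'''=1$ on $(z,z+2a_*)$, $r(z+2a_*)=-1$ and $r''(z+2a_*)=a_*$. Repeating the argument produces arbitrarily distant contact points, which is impossible.

Suppose that $I_+$ is not filled. Let $z_+\ge0$ be the left endpoint of the first gap in the rescaled $I_+$ on which $v=0$. If $z_+>0$, then $v=b_+(x-z_+)^2$ with $b_+\ne0$ on the preceding gap. After a change of sign we may assume that $r(z_+)=1$. Then $b_+>0$ and $r'''=-1$ on that gap, so

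$$r(z_+-s)=1-\tfrac12as^2+\tfrac16s^3.\tag{5.3}$$

The constraint $r\le1$ forces $a>0$ and $s\le3a$. The only critical point of (5.3) with $s>0$ is $s=2a$, and by (5.2) the value there lies in $(-1,1)$. So the left end of the gap is not a contact point. Consequently the gap is $(0,z_+)$, the point $0$ is not a contact point, and $z_+<3a_*$.

Suppose that $I_-$ is not filled either. We obtain $z_-\in(-3a_*,0]$ and $b_-$ in the same way, and we put $b_\pm=0$ if $z_\pm=0$. Since $\xi$ is singular, $z_+$ and $z_-$ are not both zero. By reflection let $z_+>0$.

If $b_+b_->0$, then $r'''$ is constant on $(z_-,z_+)$. So (5.3) holds up to the contact point $z_-$, which we have seen to be impossible.

If $b_+b_-\le0$, the jump of $v$ at $0$ has modulus $|b_+|z_+^2+|b_-|z_-^2>0$. Hence $j=0$, and this modulus is $|c_0|$. Since $0$ is not a knot, the jump of $v''$ at $0$ is $c_2\varepsilon^2$. Thus

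$$|c_2|\varepsilon^2=2(|b_+|+|b_-|)\ge\frac{2|c_0|}{9a_*^2},$$

which is false for small $\alpha$.

(c) By (2.1), $\rho$ consists on $I$ of finitely many polynomials of exact degree $k$. So it has finitely many contact points there. The other assertions are Lemma 3.2, rescaled by (2.3).

(d) We work with (2.3). Let $x$ be a knot in the rescaled piece, say with $r(x)=1$.

If $k=1$, the maximum of $r$ at $x$ forces $v(x-)\le0\le v(x+)$, whereas $v$ jumps by $-\mu(\{x\})<0$. So there are no knots. If the constant $v$ is nonzero, then $r'$ is constantly $1$ or $-1$, and the rescaled piece has length at most $2$.

If $k=2$, the maximum forces $v(x)\le0$, and we have $v'(x+)<v'(x-)$. If $v'(x+)<0$, then $v<0$ and $r''=-1$ on the following gap. That gap cannot end at a contact point, so $x$ is the last knot. Otherwise $v'(x-)>0$, and in the same way $x$ is the first knot. Hence there are at most three gaps. A gap on which $v\not\equiv0$ splits into at most two intervals on which $r''$ is constantly $1$ or $-1$. Since $|r|\le1$, each of these has length at most $4$. $\square$

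**Corollary 5.2.** *Let $u^\delta$ be piecewise polynomial of degree less than $k$, with $M$ breakpoints. Let $N$ be the number of knots of any minimizer of $\mathcal F$.*

(a) *If $k\le2$, then $N\le3M+2$ for all $\alpha$.*

(b) *If $k\ge3$ and some breakpoint is singular, then $c\,\alpha^{-1/k}\le N\le C\alpha^{-1/k}$ for small $\alpha$. The constants $c,C>0$ depend only on $k$ and $u^\delta$.*

(c) *If $k\ge4$ and each of the $M+1$ pieces has a singular endpoint, then for small $\alpha$ every minimizer differs from $u^\delta$ almost everywhere in $\Omega$, and*

$$\Big|N-\frac2\pi\Big(\frac{K_k}\alpha\Big)^{1/k}\Big|\le(2k+1)(M+1).$$

*Proof.* Apply Theorem 5.1 to each piece and allow for knots at the $M$ breakpoints. The upper bound in (b) follows from Lemma 3.1. $\square$

**Remark 5.3.** A singular point is necessary in Corollary 5.2 (b). If there is none, choose $\phi\in C_c^\infty(\Omega)$ with $|\phi|\le1$ and $\phi\,D^ku^\delta=|D^ku^\delta|$. For $\alpha\|\phi^{(k)}\|_\infty<1$, Theorem 2.1 with $\rho=\alpha\phi$ shows that $u^\delta$ is a minimizer. The identity in its proof shows that it is the only one.

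**Remark 5.4.** The oscillation in a filled piece $I$ is exponentially small away from the endpoints. If $x\in I$ and $\operatorname{dist}(x,\partial I)\ge3\varepsilon$, then Lemma A.1 with $\nu=0$ gives

$$\int_{x-\varepsilon}^{x+\varepsilon}|u-u^\delta|\le C\,q^{\operatorname{dist}(x,\partial I)/\varepsilon}\,\|u^\delta\|_{L^1}.$$

The threshold $\alpha_0$ in Theorem 5.1 (a) comes from a compactness argument and is not explicit.

## 6. Analytical Examples

**Example 6.1** ($L^1$-$TV^4$ regularization). Let $u^\delta=\chi_{(-1/2,1/2)}-\frac12$, the test datum of [PoeSch06]. For $k\le2$ the number of knots stays bounded as $\alpha\to0$. For $k=4$ we have $K_4=5\pi^4/384$. By Corollary 5.2, for small $\alpha$ every minimizer is a cubic spline which differs from $u^\delta$ almost everywhere, and

$$\Big|N-2\Big(\frac5{384\,\alpha}\Big)^{1/4}\Big|\le27.$$

**Example 6.2** ($L^1$-$TV^3$ regularization). Let $k=3$, so that $h=24^{1/3}$. Let $u^\delta$ be piecewise quadratic with a single breakpoint $\xi\ne0$, and let $\xi$ be singular. We show that, for small $\alpha$, every minimizer fills the shorter piece and does not fill the longer one. In particular, Theorem 5.1 (a) is false for $k=3$.

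By reflection let $\xi<0$, and suppose that $u$ fills the longer piece $(\xi,1)$. By Theorem 5.1 (c) there is a knot $x_1\in(\xi,\xi+8h\varepsilon)$, and $x_1<0$ for small $\alpha$. Put

$$\tilde\rho(x)=\begin{cases}\rho(x),&x\le x_1,\\ \rho(2x_1-x),&x>x_1.\end{cases}$$

Since $\rho'(x_1)=0$, the function $\tilde\rho$ is admissible, and it vanishes on $(1+2x_1,1)$. The integral $\int u^\delta\rho'''$ depends only on $\rho(\xi)$, $\rho'(\xi)$ and $\rho''(\xi)$. So $\tilde\rho$ satisfies (2.1), by Theorem 2.1. This forces $u=u^\delta$ on $(1+2x_1,1)$, a contradiction.

By Theorem 5.1 (b), $u$ fills $(-1,\xi)$. The proof of that statement also shows that at most one knot in $(\xi,1)$ precedes the first interval on which $u=u^\delta$. Beyond that interval $u=u^\delta$ as well, since otherwise replacing $u$ by $u^\delta$ there would decrease $\mathcal F$. Hence

$$N=\frac{1-|\xi|}{(24\,\alpha)^{1/3}}+O(1).$$

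For $k=3$ and several singular points we do not decide which pieces are filled.

## Appendix A. An Energy Estimate

The following estimate uses the hole-filling argument of Widman [Wid71].

**Lemma A.1.** *There are $C>0$ and $q\in(0,1)$, depending only on $k$, with the following property. Let $(r,v)$ be an extremal pair on $J$ with $v\in L^1(J)$ and with source $\nu=\sum_{i<k}a_i\delta_0^{(i)}+\nu'$, where $\nu'$ is a finite measure. Put*

$$B:=\sum_{i<k}|a_i|M_i+|\nu'|(J),\qquad e_n:=\int_{-n}^n|v|+|\mu|([-n,n]).$$

*If $1\le n\le m$ are integers and $[-m-1,m+1]\subset J$, then*

$$e_n\le2B+Cq^{m-n}\|v\|_{L^1(J)}.$$

*Proof.* Let $0\le\eta\le1$ be smooth, equal to $1$ on $[-n,n]$ and supported in $(-n-1,n+1)$, with derivatives bounded independently of $n$. By mollification, $\eta r$ may be used as a test function in $D^kv+\mu=\nu$. Definition 2.3 and Theorem 2.2 give

$$e_n\le\int\eta|v|+\int\eta\,d|\mu|\le C\int_{n<|x|<n+1}|v|+B.$$

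In particular $e_m\le C\|v\|_{L^1(J)}+B$. For $n<m$ we get $e_n\le C(e_{n+1}-e_n)+B$, that is,

$$e_n\le q\,e_{n+1}+(1-q)B,\qquad q=\frac C{C+1}.$$

Iteration gives $e_n\le B+q^{m-n}e_m$. $\square$
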